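# Self-join Sizes from Count-min: The Mean Gives the Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng and Rafiei showed that their count-mean-min (CMM) algorithm, run on a Count-min sketch with 4-wise independent hash functions, estimates the self-join size of a stream within relative error $\epsilon$ with probability $1-\delta$ using $O(\log(1/\delta)/\epsilon^2)$ counters. Their proof rests on a long variance calculation. We prove the same theorem, with the same exact variance and under the same assumptions, by inserting the elements one at a time. Each insertion increases the variance by a multiple of the current mean, so the formula for the mean yields the formula for the variance.

The same step gives the variance for multiplicity queries under 3-wise independence. Two examples show that the original claims about those queries need qualification.

## 1 Introduction

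A sketch is a small summary of a data stream, built in one pass, from which queries are answered approximately. Let $f_x$ be the frequency of element $x$. A *multiplicity query* asks for one frequency $f_q$. The *self-join size* is $F_2=\sum_x f_x^2$.

The Count-min sketch [4] hashes elements to counters, and collisions bias its usual estimates. The CMM algorithm of Deng and Rafiei [5] subtracts from each counter the average of the other counters in its row. Their main guarantee [5, Theorem 2] is that this estimates $F_2$ as accurately as the AMS sketch [2]. Almost all the work lies in showing that the estimate from a row of $w$ counters has mean $F_2$ and variance $\frac{4}{w-1}\sum_{x<y}f_x^2f_y^2$ [5, Lemma 3].

The earlier proofs of this formula that we know, including the shorter one of Thorup and Zhang [10], square a sum over pairs of elements and examine how two pairs can overlap. We show that this expansion is unnecessary.

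### 1.1 Our Contributions

First, we give a short proof of the self-join theorem at full strength (Lemma 1 and Theorem 1). The mean and exact variance are obtained for every width $w\ge2$ and all real frequencies. As in [5], the mean uses pairwise independence and the variance uses 4-wise independence. The only inequality we quote for this theorem is Chebyshev's.

Second, we obtain the mean and variance for multiplicity queries from the same proof (Lemma 2). Here the variance uses 3-wise independence. We show that pairwise independence, assumed in [5, Lemma 1], does not suffice.

Third, we examine the statement that all Fast-AGMS guarantees transfer to CMM [5, Theorem 1]. Read literally it is false, because the bound that discounts the most frequent elements fails. Under 3-wise independence, we prove the undiscounted bound for CMM. For sufficiently wide rows we also prove the discounted bound for the variant that subtracts the row median (Theorem 2).

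### 1.2 Paper Outline

Section 2 fixes notation, and Section 3 proves the main theorem. Section 4 treats multiplicity queries and is not needed for the main theorem. Section 5 credits earlier work, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Count-min Sketches

The elements are $1,\dots,n$, and their frequencies are fixed real numbers. A sketch has $d$ independent rows of $w\ge2$ counters. A row with random hash function $h$ holds

$$c_j=\sum_{x:\,h(x)=j}f_x,\qquad j=0,\dots,w-1.$$

The total $N=\sum_jc_j$ does not depend on $h$. We call $h$ *$k$-wise independent* if its values at any $k$ or fewer distinct elements are independent and uniform.

### 2.2 Medians of Rows

We use the standard median argument, as in [2].

**Median rule.** *If each of $d$ independent estimates misses an interval with probability at most $1/16$, then their median misses it with probability at most $2^{-d}$.*

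Indeed, if the median misses, then so do at least $d/2$ of the estimates. A union bound over the possible sets of such estimates gives probability at most $2^d\,16^{-d/2}=2^{-d}$.

## 3 Self-join Size Estimates from Count-min Sketches

### 3.1 Basic Idea

CMM replaces each counter by a *residue*. The residues average to zero, and the self-join estimate is by definition a multiple of their mean square. A new element lands on a uniformly random residue, and the error it introduces is proportional to that residue. This error therefore has mean zero, and its variance can be read from the current estimate.

### 3.2 The Estimation Algorithm

The residues and the estimate from one row are defined in [5] by

$$r_j=c_j-\frac{N-c_j}{w-1}=\frac{wc_j-N}{w-1},\qquad Y=\frac{w-1}{w}\sum_jr_j^2.$$

The output $\hat F_2$ is the median of the $d$ row estimates. Directly from these definitions,

$$\frac1w\sum_jr_j=0,\qquad \frac1w\sum_jr_j^2=\frac{Y}{w-1}. \tag{1}$$

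Since $\sum_j(wc_j-N)^2=w^2\sum_jc_j^2-wN^2$, we also have

$$Y=\frac{w\sum_jc_j^2-N^2}{w-1}. \tag{2}$$

### 3.3 Analysis of the Algorithm

**Lemma 1.** *If $h$ is pairwise independent, then $E[Y]=F_2$. If $h$ is 4-wise independent, then*

$$\mathrm{Var}[Y]=\frac4{w-1}\sum_{y<x}f_x^2f_y^2.$$

*Proof.* By (2), $Y$ is a quadratic polynomial in the indicators of the events $h(x)=j$. So $E[Y]$ is the same for all pairwise independent $h$, and $E[Y^2]$ is the same for all 4-wise independent $h$. We may therefore take all hash values to be independent.

Build the row by inserting $1,\dots,n$ in turn, each with its whole frequency. By (2), adding $a$ to counter $j$ changes the estimate by

$$\frac{w(2ac_j+a^2)-(2aN+a^2)}{w-1}=a^2+2ar_j.$$

Let $Y_x$ be the estimate just after $x$ is inserted, and let $R_x$ be the residue of counter $h(x)$ just before. Then $Y_0=0$, $Y_n=Y$, and

$$Y_x=Y_{x-1}+f_x^2+2f_xR_x. \tag{3}$$

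Given $h(1),\dots,h(x-1)$, the value $h(x)$ is uniform. By (1), $R_x$ has conditional mean $0$ and conditional mean square $Y_{x-1}/(w-1)$. In particular, it is uncorrelated with $Y_{x-1}$. Hence

$$E[Y_x]=E[Y_{x-1}]+f_x^2,\qquad
\mathrm{Var}[Y_x]=\mathrm{Var}[Y_{x-1}]+\frac{4f_x^2}{w-1}\,E[Y_{x-1}].$$

The first recurrence gives $E[Y_x]=\sum_{y\le x}f_y^2$. Substituting this into the second and summing over $x$ gives the variance. □

**Theorem 1** ([5, Theorem 2]). *Let $0<\epsilon\le1$ and $0<\delta\le1/2$. Take $d=\lceil\log_2(1/\delta)\rceil$ independent rows of width $w=1+\lceil32/\epsilon^2\rceil$, each with a 4-wise independent hash function. This sketch has $O(\log(1/\delta)/\epsilon^2)$ counters, and*

$$\Pr\big[\,|\hat F_2-F_2|\le\epsilon F_2\,\big]\ge1-\delta.$$

*Proof.* By Lemma 1, each row estimate has mean $F_2$ and variance at most $2F_2^2/(w-1)\le(\epsilon F_2)^2/16$. By Chebyshev's inequality, its error exceeds $\epsilon F_2$ with probability at most $1/16$. Apply the median rule. □

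### 3.4 Summary of Comparisons

**The original proof.** The calculation in [5] expands the variance over as many as four elements and two counters. It evaluates the terms with two, three and four distinct elements separately, and the last two kinds then cancel against the expansion of another square.

**The pair expansion.** The shortest earlier route we know is the one in the style of [2, 10]. It writes

$$Y=F_2+2\sum_{x<y}f_xf_yK_{xy},$$

where $K_{xy}$ is $1$ if $x$ and $y$ collide and $-1/(w-1)$ otherwise. It computes $E[K_{xy}]$, squares the sum, and determines $E[K_{xy}K_{uv}]$ for equal, overlapping and disjoint pairs.

**The present proof.** Lemma 1 computes no collision probability, has no sum over two pairs, and distinguishes no cases. The one second moment it needs is (1), which is the definition of the estimate. Its only extra step is the passage to fully independent hashing. The pair expansion is already short, so the gain over it is mainly in structure: the single identity (3) gives the mean and the variance, and the same conditioning step settles multiplicity queries.

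## 4 Multiplicity Estimates from Count-min Sketches

### 4.1 The Estimation Algorithms

For a query $q$, CMM takes the residue $Q=r_{h(q)}$ in each row and returns the median over the rows. The *median-noise variant*, used in the experiments of [5], takes $c_{h(q)}-\operatorname{median}_jc_j$ in place of $Q$.

### 4.2 Analysis of the Algorithms

**Lemma 2.** *If $h$ is pairwise independent, then $E[Q]=f_q$. If $h$ is 3-wise independent, then $\mathrm{Var}[Q]=\frac1{w-1}\sum_{x\ne q}f_x^2$.*

*Proof.* The estimate $Q$ is an affine function of the indicators of $h(x)=h(q)$. Each term of $Q$ thus involves at most two hash values, and each term of $Q^2$ at most three. So we may again assume full independence.

Number the elements so that $q=n$. Inserting $q$ raises the residue of its counter by $f_q$, so $Q=f_q+R_n$. By the proof of Lemma 1, $R_n$ has mean $0$ and mean square $E[Y_{n-1}]/(w-1)=\frac1{w-1}\sum_{x\ne q}f_x^2$. □

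**Pairwise independence does not give the variance.** Let $w=p\ge3$ be prime, and give each element of $\mathbb Z_p$ frequency $1$. The function $h(x)=ax+b$, with $a,b$ independent and uniform in $\mathbb Z_p$, is pairwise independent. If $a=0$ then $Q=p$, and otherwise $Q=0$. The variance is $p-1$, whereas the formula in [5, Lemma 1] gives $1$.

**Comparison with Fast-AGMS.** Let $T_k$ be the sum of $f_x^2$ after removing $k$ elements of largest absolute frequency. When $w$ is a sufficiently large multiple of $k$, Fast-AGMS (Count-sketch) has error $O(\sqrt{T_k/w})$ except with probability $2^{-\Omega(d)}$ [3].

CMM does not have this guarantee. Take a stream of just two elements, each of frequency $a>0$, so that $T_2=0$ and the guarantee demands an exact answer. Query either element. Unless the two collide, a row returns $a-a/(w-1)$. For $w\ge16$, the median rule shows that CMM returns this wrong value with probability at least $1-2^{-d}$.

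Thus [5, Theorem 1] cannot be proved as literally stated. The following does hold.

**Theorem 2.** *Fix $q$, and use $d$ independent rows with 3-wise independent hash functions. Each of the following holds with probability at least $1-2^{-d}$.*

*(a) The error of CMM is at most $4\sqrt{\sum_{x\ne q}f_x^2/(w-1)}$.*

*(b) For a fixed $k$ with $0\le k\le n$ and $w\ge100(k+1)$, the error of the median-noise variant is at most $20\sqrt{T_k/w}$.*

*Proof.* Part (a) follows from Lemma 2, Chebyshev's inequality and the median rule.

For (b), we set the frequent elements aside as in [3]. Let $H$ consist of $q$ and the $k$ removed elements, and put

$$\mu=\frac1w\sum_{x\notin H}f_x,\qquad t=10\sqrt{T_k/w}.$$

A fixed counter receives an element of $H$ with probability at most $(k+1)/w\le1/100$. The contribution of the other elements has mean $\mu$ and, by pairwise independence, variance at most $T_k/w$. Chebyshev's inequality therefore gives $\Pr[|c_j-\mu|>t]\le1/50$.

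The row median differs from $\mu$ by more than $t$ only if at least half the counters do. By Markov's inequality, this has probability at most $2/50$.

Given $h(q)$, the other hash values remain uniform and pairwise independent. The argument for a fixed counter thus also gives $\Pr[|c_{h(q)}-f_q-\mu|>t]\le1/50$. Hence a row errs by more than $2t$ with probability at most $3/50<1/16$, and the median rule applies. □

## 5 Related Work

**The estimators.** The self-join estimator in the form (2), with its mean and exact variance, already appears in the work of Thorup and Zhang [10], which is the closest earlier analysis. Krishnamurthy, Sen, Zhang and Chen [7] use both mean-corrected estimators in their $k$-ary sketch. We claim neither the estimators nor their variance formulas as new. Ting [11] studies the debiasing of Count-min more generally.

**AMS sketches and their extensions.** The use of 4-wise independence, Chebyshev's inequality and medians for $F_2$ is due to Alon, Matias and Szegedy [2]. Charikar, Chen and Farach-Colton [3] introduced Count-sketch, and Theorem 2(b) is an adaptation of their argument. Ahle, Knudsen and Thorup [1, Section 2.1] give a recent presentation of the pair expansion for that sketch. Computing low moments as if the hash values were fully independent is a standard device.

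**Adding one term at a time.** Identity (3) is a martingale decomposition, a classical tool for quadratic statistics; see Hall [6]. For unit frequencies, $(w-1)Y/N$ is Pearson's chi-square statistic. Rempała and Wesołowski [9] use such a decomposition to prove limit theorems for it, expanding the conditional variance over pairs. Li [8] uses the analogue of (3) for sums of random unit vectors. There each increment is controlled by the current squared norm, under a sub-Gaussian assumption, to obtain tail bounds.

Our contribution is to apply this decomposition to CMM, where (1) makes the conditional variance an exact multiple of the current estimate and leaves nothing to expand.

## 6 Conclusions

The self-join guarantee for CMM under 4-wise independent hashing follows from two facts. Inserting an element of frequency $a$ at a counter with residue $r$ changes the estimate by $a^2+2ar$. A random residue has mean zero and mean square equal to the estimate divided by $w-1$. These facts give the exact variance in a few lines, and under 3-wise independence they also give the variance for multiplicity queries.
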